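# Sharp Lipschitz Bounds for the Demand Inversion of Differentiated Products with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the mean utilities recovered from market shares can move when a random-coefficient index is changed or left out. In the logit model with normal random coefficients, the Lipschitz constant for product $j$ is at most $44\log(1/(S_0S_j))$, where $S_j$ and $S_0$ are its share and the outside share. This holds for changes in the indices and for changes in the variances of utility differences, with any number of products and indices and any amount of heterogeneity. When $J$ products have comparable shares, the exact worst-case order is $\log J$. In general, the exact order for variances is the smallest of three quantities: $J$, the logarithm of the inverse smallest share, and one plus the cube root of the largest variance. Two indices attain these orders.

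## 1 Introduction

A researcher with many product attributes has to summarize them before attaching random coefficients. Sawada and Kawaguchi (2020, henceforth SK) do so with finitely many indices in the model of Berry, Levinsohn and Pakes (1995, henceforth BLP). Such a summary is rarely exact: the weights are estimated, and weak dimensions of taste are dropped. Both errors reach the moment conditions through the inversion of market shares. We ask how much the inversion can amplify them.

Lemma 4 of SK gives a Lipschitz constant of order $J$ in each of the $JG$ product-level indices, which produces the factor $J^2G$ in their error rate. Their Remark 1 suggests that a sup-norm constant could be free of $J$. Both statements assume that individual choice probabilities are of order $1/J$ for almost every taste draw. Since log odds are affine in a normal vector, that assumption forces the indices to vanish. We therefore work with observed shares, as in Berry, Linton and Pakes (2004). When these are of order $1/J$, we show that the sup-norm constant has order exactly $\log J$. A bound on the variance of utility does remove the dependence on $J$, and it enters through its cube root.

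Other results on the inversion are local or involve model-dependent constants. Salanié and Wolak (2019) expand it around zero heterogeneity. Two recent preprints prove local Lipschitz continuity in the shares (arXiv:2612.24629) and derivative bounds with many products and a fixed number of parameters (arXiv:2612.49692). The mean utilities are also dual potentials of an entropic transport problem. There, the sup-norm results of Carlier, Chizat and Laborde (2024) and Deligiannidis, De Bortoli and Doucet (2024) need bounded costs, and their constants deteriorate as the cost grows. Belomestny (2026) obtains polynomial constants under an additional stability condition. We are not aware of an earlier sup-norm bound that is uniform in the size of the heterogeneity, or of matching lower bounds.

Our proof starts from a mean-square estimate based on the inequality of Brascamp and Lieb (1976). This use of log-concavity follows Delalande (2022) and Delalande and Mérigot (2023); see OpenAI (2026) for the sharp mean-square stability of transport maps. To pass to a single product, we spread its share over its substitutes by the divisible sandpile of Levine and Peres (2009). The idea of replacing the Calderón–Zygmund decomposition by such an obstacle problem is taken from the work of Ouyang, Spector and Stockdale (2026) on Riesz transforms.

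Section 2 sets up the model and differentiates the inversion. Section 3 proves the upper and lower bounds. Section 4 applies them to regularized GMM, and Section 5 concludes. Supporting lemmas are in the Appendix.

## 2 Demand inversion and its derivative

### 2.1 Model

A market has alternatives $j=0,1,\ldots,J$ with positive shares $S_j$ that sum to one. Alternative $j$ has mean utility $\delta_j$ and a vector of indices $\nu_j\in\mathbb R^G$, with $\delta_0=0$ and $\nu_0=0$. In SK, $\delta_j=x_j'\beta+\xi_j$ and $\nu_{jg}=x_{jg}'\gamma_g$. A consumer with taste $Z\sim N(0,I_G)$ chooses $j$ with probability
$$
p_j=\frac{\exp(\delta_j+\nu_j'Z)}{\sum_{k=0}^J\exp(\delta_k+\nu_k'Z)} .
$$
Let $s_j(\delta,\nu)=E[p_j]$. The system $s(\delta,\nu)=S$ has a unique solution $\delta(S,\nu)$ (Berry, 1994), which is smooth by the implicit function theorem.

For two index arrays $\nu$ and $\tilde\nu$, we study
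$$
\Delta=\delta(S,\tilde\nu)-\delta(S,\nu).
$$
At a given $\beta$, this is also the change in the structural error $\xi$. Write $|\cdot|$ for the Euclidean norm. The variance of the random part of a utility difference, excluding the logit errors, is $d_{jk}=|\nu_j-\nu_k|^2$. We measure the change of model in two ways:
$$
\varepsilon_{\rm ind}=\max_j|\tilde\nu_j-\nu_j|,\qquad
\varepsilon_{\rm var}=\max_{j,k}|\tilde d_{jk}-d_{jk}| .
$$
Models with different numbers of indices are compared by padding with zeros. Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 Substitution operator

For $u,v\in\mathbb R^{J+1}$, let $\langle u,v\rangle=\sum_jS_ju_jv_j$ and $\|v\|_S^2=\langle v,v\rangle$. A *density* is a vector $q\ge0$ with $\langle q,1\rangle=1$. Its entropy is $H(q)=\langle q,\log q\rangle$. The density concentrated on $j$ is $q^j=1_{\{j\}}/S_j$.

Given $Z$, write $\bar v=\sum_kp_kv_k$, and let $\operatorname{var}_p$ and $\operatorname{cov}_p$ denote moments under the weights $p_k$. Write $E_j[\cdot]=E[p_j\,\cdot]/S_j$ for the mean among buyers of $j$, with associated $\operatorname{Var}_j$ and $\operatorname{Cov}_j$. Define
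$$
(Pv)_j=E_j[\bar v],\qquad Q=I-P .
$$
The matrix $P$ is stochastic, has positive entries, and is self-adjoint for $\langle\cdot,\cdot\rangle$. Hence the range of $Q$ consists of all vectors orthogonal to $1$. If $\partial_v$ is the derivative in $\delta$ along $v$, then
$$
\partial_v\log s_j=(Qv)_j,\qquad \langle Qu,v\rangle=E\operatorname{cov}_p(u,v). \tag{1}
$$

### 2.3 Two paths between the models

We connect the models by a path indexed by $\tau\in[0,1]$, holding $S$ fixed. Let $y$ be $d\delta/d\tau$ divided by the relevant distance $\varepsilon$. (If that distance is zero, the same calculation gives $\Delta=0$.) On both paths, we find a vector $\kappa$ and linear functionals $T_j$ such that
$$
\langle Qv,\,y+\kappa\rangle=\sum_jS_jT_j(v)\qquad\text{for all }v. \tag{2}
$$
All objects are evaluated at the current $\tau\in(0,1)$.

*Index path.* Take $\nu+\tau(\tilde\nu-\nu)$ and let $\eta=(\tilde\nu-\nu)/\varepsilon_{\rm ind}$. Since $E\bar v=\langle v,1\rangle$ is constant along the path,
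$$
0=\langle Qv,y\rangle+\sum_jS_jE_j[(v_j-\bar v)\,\eta_j'Z].
$$
Thus (2) holds with
$$
\kappa_j=E_j[\eta_j'Z],\qquad T_j(v)=\operatorname{Cov}_j(\eta_j'Z,\bar v). \tag{3}
$$

*Variance path.* Take the $2G$ indices $(\sqrt{1-\tau}\,\nu_j,\sqrt\tau\,\tilde\nu_j)$. Let $A=(\tilde d-d)/\varepsilon_{\rm var}$ and
$$
F=\tfrac14\sum_{k,l}A_{kl}p_kp_l,\qquad b_k=\tfrac12\sum_lA_{kl}p_l .
$$
Then $|F|\le\frac14$, $|b_k|\le\frac12$, and $\partial_vF=\operatorname{cov}_p(b,v)$.

The derivative of a normal expectation in the covariance matrix is half the expected Hessian. At fixed $\delta$, the $\tau$-derivative of $E\log\sum_k\exp(\delta_k+\nu_k'Z)$ is therefore $\varepsilon_{\rm var}E[F]$. Applying $\partial_v$ and holding the shares fixed gives
$$
\langle Qv,y\rangle=-E\operatorname{cov}_p(b,v). \tag{4}
$$
Set
$$
\kappa_j=E_j[F],\qquad T_j(v)=\operatorname{Cov}_j(F,\bar v)-E_j\operatorname{cov}_p(b,v). \tag{5}
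$$
Since $\sum_jS_j\operatorname{Cov}_j(F,\bar v)=\langle\kappa,v\rangle-\langle\kappa,Pv\rangle$, equation (2) holds again.

## 3 Bounds on the inversion error

### 3.1 Bound by observed shares

The first bound involves only two observed numbers.

**Theorem 1.** *For all $J$, $G$, $S$, $\nu$, $\tilde\nu$ and every product $j\ge1$,*
$$
|\Delta_j|\le44\,\log\frac1{S_0S_j}\;\min\{\varepsilon_{\rm ind},\varepsilon_{\rm var}\}.
$$

*Proof.* Let $\ell=\log(1/(S_0S_j))$, so that $\ell\ge\log4$. On either path, Lemma 3 in the Appendix gives
$$
|\langle q-1,\,y+\kappa\rangle|\le21\log(2\max_kq_k)\qquad\text{for every density }q. \tag{6}
$$
Apply this to $q^j$ and $q^0$. As $y_0=0$,
$$
|y_j|\le21(\log4+\ell)+|\kappa_j-\kappa_0|\le42\ell+|\kappa_j-\kappa_0| .
$$
On the variance path, $|\kappa_j-\kappa_0|\le\frac12$. On the index path, $\kappa_0=0$, and Jensen's inequality gives $e^{t\kappa_j}\le E_je^{t\eta_j'Z}\le e^{t^2/2}/S_j$ for every real $t$. Hence $|\kappa_j|\le\sqrt{2\ell}\le2\ell$. In both cases $|y_j|\le44\ell$. Integrating over $\tau$ finishes the proof. $\square$

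**Remark 1.** The bound in $\varepsilon_{\rm ind}$ does not depend on the scale of the logit error. If that error is multiplied by $t>0$, the inversion is $t\,\delta(S,\nu/t)$, which satisfies the same bound. The bound therefore passes to any limit as $t\to0$, which is the pure characteristics model of Berry and Pakes (2007).

### 3.2 Bounds free of the shares

Very small shares make Theorem 1 weak. The next result covers that case.

**Theorem 2.** *Suppose that $d_{jk}\le\sigma^2$ and $\tilde d_{jk}\le\sigma^2$ for all $j,k$. Then, for every $S$,*
$$
\|\Delta\|_\infty\le\min\{J,\;C(1+\sigma^{2/3})\}\,\varepsilon_{\rm var}.
$$

*Proof.* We may assume $\sigma>0$. It suffices to bound $y$ on the variance path, along which all variances remain at most $\sigma^2$.

For the first bound, choose $v$ with $Qv=q^j-q^0$. By (4) and $|b_k-b_l|\le1$,
$$
|y_j|=\Big|E\sum_{k<l}p_kp_l(b_k-b_l)(v_k-v_l)\Big|\le\sum_{k<l}E[p_kp_l]\,|v_k-v_l| .
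$$
There are at most $J$ nonempty proper sets of the form $B=\{k:v_k>t\}$. Each satisfies
$$
\sum_{k\in B,\,l\notin B}E[p_kp_l](v_k-v_l)=\langle1_B,Qv\rangle\le1 .
$$
Every pair with $v_k\ne v_l$ is separated by one of these sets, so $|y_j|\le J$.

For the second bound, let $y^\circ=y-\langle y,1\rangle$. Fix a sign and $t\ge0$, and let $B=\{k:\pm y^\circ_k>t\}$ have total share $S(B)$. If $B$ is nonempty, apply (6) to $1_B/S(B)$. Since $|\kappa_k|\le\frac14$, we get $t\le22\log(2/S(B))$. Thus $S(B)\le2e^{-t/22}$, and integration yields $\langle e^{\pm y^\circ/44},1\rangle\le3$. By the entropy inequality (F2) in the Appendix,
$$
|\langle q,y^\circ\rangle|\le44\,(\log3+H(q))\qquad\text{for every density }q. \tag{7}
$$

Taking $v=q^k$ in (4) shows that $|(Qy)_k|=|E_k[b_k-\bar b]|\le1$ for all $k$. Let $q_t=e^{-tQ}Pq^j$, which is a density. Then $|y^\circ_j-\langle q_0,y^\circ\rangle|\le1$, and $\langle q_t,y^\circ\rangle$ has derivative $-\langle q_t,Qy\rangle\in[-1,1]$. Lemma 4 gives $H(q_t)\le18\sigma^2/t^2$. With (7),
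$$
|y_j^\circ|\le1+t+44\left(\log3+18\sigma^2/t^2\right)
$$
for every $j\ge0$. Take $t=\sigma^{2/3}$ and use $y_j=y^\circ_j-y^\circ_0$. $\square$

Since $\varepsilon_{\rm var}\le4\sigma\varepsilon_{\rm ind}$, Theorem 2 gives the $J$-free constant suggested by SK whenever the variance is bounded.

### 3.3 Lower bounds

One example shows that all of these orders are attained. Products form a quality ladder, and each rung draws most of its buyers from consumers whose most likely choice is the rung below. A second index distinguishes odd rungs from even ones. It raises the demand for every rung, and the corrections to the mean utilities accumulate along the ladder. We do not optimize the constants.

**Proposition 1.** *For every $m\ge1$, there is a market with $J=m$ and $G=2$ such that*
$$
\varepsilon_{\rm ind}=4,\qquad\varepsilon_{\rm var}=16,\qquad\Delta_m\le-m .
$$
*All variances are at most $10^4m^3+16$, and all shares are at least $e^{-C_1m}$ for a universal $C_1$.*

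*Proof.* Let $a=100\sqrt m$ and $z_j=a+100(j-1)/a$. For $j=1,\ldots,m$, set
$$
\nu_j=(ja,\,0),\qquad\tilde\nu_j=(ja,\,4\cdot1\{j\text{ odd}\}),\qquad\delta_j=-a\sum_{k=1}^jz_k ,
$$
and let $S=s(\delta,\nu)$. The claims about distances and variances are immediate. Let $\delta^*_k=\delta_k-k$. We first show that
$$
s_j(\delta^*,\tilde\nu)>S_j\qquad\text{for all }j\ge1. \tag{8}
$$

Fix $j$ and put $r=a(Z_1-z_j)$. With $\phi$ the standard normal density, $r$ has density $\varphi_je^{-r}\omega(r)$, where
$$
\varphi_j=\frac{\phi(z_j)}a,\qquad\omega(r)=\exp\Big(-\frac{j-1}{100m}\,r-\frac{r^2}{2a^2}\Big).
$$
Under $(\delta,\nu)$, the utility increment from $k-1$ to $k$ is $r+100(j-k)$. For $j\ge2$, this gives $p_j\le\min\{1,e^r,e^{2r+100}\}$. Splitting the integral at $0$ and $-100$,
$$
S_j\le\varphi_j\,(1+100e+e/0.99)<300\,\varphi_j .
$$
For $j=1$, the bound $p_1\le e^r$ gives $S_1\le\varphi_1\int\omega$.

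Under $(\delta^*,\tilde\nu)$, the increment is
$$
r+100(j-k)-1+(-1)^{j-k}\zeta ,
$$
where $\zeta\sim N(0,16)$ is independent of $r$. Suppose $|\zeta|\le32$ and $r\le-32$, and also $r\ge-66$ if $j\ge2$. The increments are then at most $-1$ for $k\ge j$ and at least $1$ for $k<j$. The logit denominator is at most $1+2/(e-1)<3$ times its term for $j-1$. So $j$ is chosen with probability at least $e^{r-1+\zeta}/3$.

Since $E[e^\zeta;|\zeta|\le32]\ge e^8/2$, the choice probability given such an $r$ is at least $180e^r$. For $j\ge2$, we have $\omega\ge\frac12$ on $[-66,-32]$, so $s_j(\delta^*,\tilde\nu)\ge3060\,\varphi_j$. For $j=1$,
$$
s_1(\delta^*,\tilde\nu)\ge180\,\varphi_1\int_{-\infty}^{-32}\omega\ge60\,\varphi_1\int\omega .
$$
This proves (8).

Suppose that $\delta(S,\tilde\nu)-\delta^*$ attained its largest coordinate at some $j\ge1$. Moving from $\delta^*$ to $\delta(S,\tilde\nu)$ would then weakly raise $p_j$ at every taste, contrary to (8). The largest coordinate is therefore the zero at $j=0$. Hence $\Delta_m\le-m$.

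It remains to bound the shares under $(\delta,\nu)$. For $r\in[-2,-1]$, the same estimate of the denominator gives $p_j\ge e^r/3$, so $S_j\ge\varphi_j/6$. Also $p_0\ge\frac13$ when $Z_1\le0$, so $S_0\ge\frac16$. Since $0<z_j\le2a$, all shares are at least $e^{-C_1m}$. $\square$

Let $\Lambda(J,\underline S,\sigma)$ be the supremum of $\|\Delta\|_\infty/\varepsilon_{\rm var}$ over markets with $J$ products and all shares at least $\underline S$, and over pairs of $G$-index models with all variances at most $\sigma^2$ and $\varepsilon_{\rm var}>0$.

**Theorem 3.** *Let $G\ge2$.*

1. *For all sufficiently large $J$, there is a market with $\frac1{2(J+1)}\le S_j\le\frac2{J+1}$ for all $j$, and a pair of models, such that $\varepsilon_{\rm ind}=4$, $\varepsilon_{\rm var}=16$ and $\|\Delta\|_\infty\ge c\log J$.*

2. *For all $J\ge1$, $\sigma>0$ and $0<\underline S\le\frac1{2(J+1)}$,*
$$
c\,\Lambda_*\le\Lambda(J,\underline S,\sigma)\le C\,\Lambda_*,\qquad
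\Lambda_*=\min\Big\{J,\ \log\frac1{\underline S},\ 1+\sigma^{2/3}\Big\}.
$$

*Proof.* Take the market of Proposition 1 with $m\le J$, and call its shares $S^*_k$. Let $N=J+1$. Choose integers $1\le n_k\le\lceil NS_k^*\rceil$ with sum $N$. Replace alternative $k$ by $n_k$ copies with the same indices and equal shares. One copy of alternative $0$ serves as the outside good.

In both models, this adds $\log(n_0/n_k)$ to the mean utility of each copy of $k$, so $\|\Delta\|_\infty$ is unchanged. Each copy has share at least $\min\{S_k^*,1/(2N)\}$.

For part 1, take $m=\lfloor(\log N)/C_1\rfloor$, so that $NS_k^*\ge1$ for all $k$. We may then also require $n_k\ge\lfloor NS_k^*\rfloor$, which puts all shares in $[1/(2N),2/N]$.

For part 2, the upper bound follows from Theorems 1 and 2. For the lower bound, let $m=\lfloor c_0\Lambda_*\rfloor$ with a small universal $c_0$. If $m\ge1$, then $m\le J$, $e^{-C_1m}\ge\underline S$ and $10^4m^3+16\le\sigma^2$. The copied market is admissible and gives $\Lambda\ge m/16$.

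If $m=0$, it suffices to prove $\Lambda\ge\frac14$. Take $S_1=1/(2N)$ and let the other shares be equal. Let $\nu=0$, and let $\tilde\nu$ vanish except for $|\tilde\nu_1|=t$. As $t\to0$, we have $p\to S$, and (4) says that $y+b$ is constant in the limit. There $b_1=(1-S_1)/2$ and $b_0=S_1/2$. Hence $\Delta_1/t^2\to S_1-\frac12\le-\frac14$. $\square$

**Remark 2.** The logarithmic bound depends on the shape of the taste distribution. Equation (4) and the bound $|y_j|\le J$ remain valid when a normal index is added to an arbitrary mixed logit model. In that class, the order $J$ is attained even with comparable shares.

To see this, let $J=2m$ and take $m$ equally likely types, where type $t$ chooses uniformly from $\{2t-2,2t-1,2t\}$. This is a limit of finite mixtures of logits, and its shares lie in $[\frac2{3J},\frac4{3J}]$. Add a small index proportional to $(0,0,1,1,0,0,\ldots)$. For each type, $b$ equals $(\frac16,\frac16,\frac13)$ on its three alternatives. So $y_k=-\lfloor k/2\rfloor/6$ solves (4), and $|y_J|=J/12$. The substitution graph is connected, so this solution is unique and is the limit of the solutions for the approximating mixtures.

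## 4 Regularized GMM

Consider independent markets $i=1,\ldots,n$ with $L$ attributes and $K$ instruments per product. Suppose that $|x_{ijl}|\le1$, $x_{i0}=0$ and $|h_{jk}|\le1$. We allow any covariance matrix $\Sigma$ of the random coefficients by setting $\nu_{ij}=\Sigma^{1/2}x_{ij}$. The model of SK is the case where $\Sigma$ has diagonal blocks $\gamma_g\gamma_g'$ and is zero elsewhere.

For $\theta=(\beta,\Sigma)$, the scores are $f_{jk}(\theta)=(\delta_j(S,\nu)-x_j'\beta)h_{jk}$. Write $\mathbb E_n$ for the sample mean and $\mathbb G_n$ for the empirical process, and let
$$
\hat\ell^{\,2}=\max_j\mathbb E_n\log^2\frac1{S_0S_j}.
$$

Theorem 1 bounds the cost of a wrong index restriction. Suppose the true covariance is $\Sigma_0+\Sigma_1$, and the positive semidefinite part $\Sigma_1$ is omitted. Let $\sigma_1^2=\max_{i,j,k}(x_{ij}-x_{ik})'\Sigma_1(x_{ij}-x_{ik})$. Then every sample moment changes by at most
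$$
44\,\hat\ell\,\min\{\sigma_1,\sigma_1^2\},
$$
however strong the retained indices are. Adding this amount to the tolerance of the regularized GMM problem makes $(\beta_0,\Sigma_0)$ satisfy the moment constraint whenever the true parameter does.

A standard covering argument also gives a maximal inequality.

**Corollary 1.** *Let $\Theta=\{\theta:\Sigma\succeq0,\ \|\beta\|_1+\|\Sigma\|_1\le R\}$, with entrywise norms, and let $\theta_0\in\Theta$. Then*
$$
E\sup_{\theta\in\Theta,\,j,\,k}\big|\mathbb G_n(f_{jk}(\theta)-f_{jk}(\theta_0))\big|
\le CR\,(E\hat\ell^{\,2})^{1/2}\Big[\sqrt{\log(2JK)}+\log(2n)\sqrt{\log(2nJ)\log(2L)}\Big].
$$

*Proof.* Symmetrize and condition on the data. Let $\rho(\theta)$ be the largest absolute value of the linear forms $x_{ij}'\beta$ and $(x_{ij}-x_{ik})'\Sigma(x_{ij}-x_{ik})$. There are at most $2n(J+1)^2$ forms, with coefficients bounded by $4$. By Theorem 1, the empirical $L^2$ distance between $f_{jk}(\theta)$ and $f_{jk}(\tilde\theta)$ is at most $45\hat\ell\rho(\theta-\tilde\theta)$.

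We use Maurey's sampling argument (Pisier, 1981). Each $\theta\in\Theta$ is the mean of a random vector that is either zero or $\pm R$ times a coordinate vector. By Hoeffding's inequality, some average of $m$ such vectors is within $CR\sqrt{\log(2nJ)/m}$ of $\theta$ in $\rho$. There are at most $(2L^2+2L+1)^m$ averages, and moving the centers into $\Theta$ at most doubles the radius.

The class of score differences has radius at most $CR\hat\ell$. Its log covering number at radius $tR\hat\ell$ is therefore at most
$$
\log(JK)+Ct^{-2}\log(2nJ)\log(2L).
$$
Dudley's entropy integral (van der Vaart and Wellner, 1996), truncated at $t=n^{-1/2}$, gives the result. $\square$

With shares of order $1/J$, we have $\hat\ell=O(\log J)$. Corollary 1 and Markov's inequality then control the process in Theorem 1 of SK with logarithmic factors in place of $J^2G$. This is the nonlinear part of the empirical moment condition in Belloni et al. (2018, Proposition 3.1). Their identifiability condition remains a separate assumption.

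## 5 Conclusion

With normal random coefficients, the demand inversion amplifies a change in the indices by at most a logarithm of the observed shares. For changes in variances, the worst-case amplification has order $\min\{J,\log(1/\underline S),1+\sigma^{2/3}\}$, and a quality ladder with one omitted index attains it.

Our lower bounds use two indices, so the exact order within the single-index model remains open. We also treat shares and integrals as exact. Remark 2 shows that the logarithmic bound does not extend to arbitrary discrete taste distributions, so simulated integrals need a separate analysis.

## A Supporting Lemmas

We use three standard facts. The first is due to Brascamp and Lieb (1976), and the others can be found in Ledoux (2001).

- **(F1)** If a probability density is proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succeq I$, then $\operatorname{Var}F\le E[\nabla F'(\nabla^2U)^{-1}\nabla F]$ for Lipschitz $F$.
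- **(F2)** If $q\ge0$ and $Eq=1$ on a probability space, then $E[qY]\le E[q\log q]+\log Ee^Y$.
- **(F3)** Under $N(0,I)$, a smooth positive $q$ with $Eq=1$ satisfies $E[q\log q]\le\frac12E[q|\nabla\log q|^2]$. A $\sigma$-Lipschitz $F$ satisfies $Ee^{t(F-EF)}\le e^{t^2\sigma^2/2}$.

The first lemma is the mean-square estimate. Let $\Omega=\operatorname{diag}(p)-pp'$, and regard $\nu$ as the matrix with rows $\nu_k'$. Define
$$
\Gamma_j(v)=E_j\operatorname{var}_p(v)-\operatorname{Var}_j(\bar v).
$$
Differentiating (1) shows that $\Gamma_j(v)=-\partial_v^2\log s_j$.

**Lemma 1.** *We have $\Gamma_j(v)\ge0$ and*
$$
\sum_jS_j\Gamma_j(v)=\|Qv\|_S^2. \tag{9}
$$
*Suppose $F(z)$ is Lipschitz and $\nabla F=\alpha+\nu'\Omega b$ almost everywhere, for bounded vector functions $\alpha(z)$ and $b(z)$. Then*
$$
\big|\operatorname{Cov}_j(F,\bar v)-E_j\operatorname{cov}_p(b,v)\big|^2\le\Gamma_j(v)\,E_j\big[|\alpha|^2+\operatorname{var}_p(b)\big]. \tag{10}
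$$

*Proof.* The negative log density of $Z$ among buyers of $j$ has Hessian $I+\nu'\Omega\nu$. Moreover,
$$
\nabla F'(I+\nu'\Omega\nu)^{-1}\nabla F
=\sup_x\{2x'\alpha-|x|^2+2(\nu x)'\Omega b-(\nu x)'\Omega(\nu x)\}
\le|\alpha|^2+b'\Omega b .
$$
By (F1), the quadratic form
$$
(F,\alpha,b)\mapsto E_j[|\alpha|^2+\operatorname{var}_p(b)]-\operatorname{Var}_j(F)
$$
is nonnegative on the linear space of such triples. The triple $(\bar v,0,v)$ belongs to this space, and the form takes the value $\Gamma_j(v)$ there. So $\Gamma_j(v)\ge0$, and the Cauchy–Schwarz inequality for the form gives (10).

For (9), subtract the second of the following identities from the first:
$$
\sum_jS_jE_j\operatorname{var}_p(v)=\|v\|_S^2-\langle v,Pv\rangle,\qquad
\sum_jS_j\operatorname{Var}_j(\bar v)=\langle v,Pv\rangle-\|Pv\|_S^2 .\qquad\square
$$

We next bound $T_j$ in two ways. The second bound is useful when buyers of $j$ rarely substitute into the support of $u$.

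**Lemma 2.** *On either path, for all $v$, all $u\ge0$ and all $t\ge0$,*
$$
|T_j(v)|\le\Gamma_j(v)^{1/2}, \tag{11}
$$
$$
|T_j(u)|\le(2+t)(Pu)_j+e^{-t^2/4}\,\Gamma_j(u)^{1/2}. \tag{12}
$$

*Proof.* On the variance path, $\nabla F=\nu'\Omega b$ and $\operatorname{var}_p(b)\le\frac14$. So (10) gives (11). For $u\ge0$, we have $|\operatorname{Cov}_j(F,\bar u)|\le\frac12(Pu)_j$ and $|\operatorname{cov}_p(b,u)|\le\bar u$. By (5), $|T_j(u)|\le\frac32(Pu)_j$, which implies (12).

On the index path, (10) for the triple $(\eta_j'z,\eta_j,0)$ gives (11). Let $X=\pm\eta_j'(Z-E_jZ)$. Exponential tilting by $X$ does not change the Hessian in Lemma 1. By (F1), $X$ has variance at most one under every such tilt. Hence $E_je^{tX}\le e^{t^2/2}$, and $E_j1\{X>t\}\le e^{-t^2/2}$.

Put $\chi=(X-t)_+$. Then $X\le t+\chi$ and $E_j\chi\le1$. As $\bar u\ge0$, equation (3) gives
$$
\pm T_j(u)=E_j[X\bar u]\le(t+1)(Pu)_j+\operatorname{Cov}_j(\chi,\bar u).
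$$
By (10) for $(\chi,\nabla\chi,0)$, the last term is at most $e^{-t^2/4}\Gamma_j(u)^{1/2}$. $\square$

The next lemma is the main step. We lower a ceiling on a density by successive factors of two, passing the excess to substitutes. On average, each halving costs a constant.

**Lemma 3.** *On either path, every density $q$ satisfies*
$$
|\langle q-1,\,y+\kappa\rangle|\le21\log(2\max_kq_k).
$$

*Proof.* *Step 1: one ceiling.* For $\lambda\ge1$, iterate the monotone map
$$
u\mapsto(q-\lambda+Pu)_+
$$
from $u=0$. The iterates increase. They are bounded by any nonnegative solution $v$ of $Qv=q-1$, and such a solution exists because constants may be added to $v$. The limit $u$ is a fixed point and is nonincreasing in $\lambda$. The vector
$$
\mu=q-Qu=\min\{\lambda,\;q+Pu\}
$$
is a density. It is at most $\lambda$, and it equals $\lambda$ wherever $u>0$.

*Step 2: dyadic ceilings.* Let $M\ge1$ be the smallest integer with $2^M\ge\max_kq_k$. Let $u^m$ and $\mu^m$ correspond to $\lambda=2^m$, for $m=0,\ldots,M$. Then $u^M=0$. Also $\mu^0=1$, since it is a density bounded by one. Thus $Qu^0=q-1$.

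Write $u^0=\sum_{r=1}^Mw^r$, where $w^r=u^{r-1}-u^r\ge0$. We have $Qw^r=\mu^r-\mu^{r-1}$, so
$$
\|Qw^r\|_S^2\le\|\mu^r\|_S^2+\|\mu^{r-1}\|_S^2\le2^{r+1}.
$$

Let $B_m$ be the set of alternatives $j$ for which $m$ is the smallest positive integer with $u_j^m=0$. The sets $B_1,\ldots,B_M$ form a partition. For $m\ge2$, we have $\mu^{m-1}=2^{m-1}$ on $B_m$. Hence $S(B_m)\le2^{1-m}$, which also holds for $m=1$. By (9) and the Cauchy–Schwarz inequality,
$$
\sum_{j\in B_m}S_j\Gamma_j(w^r)^{1/2}\le2\cdot2^{(r-m)/2}. \tag{13}
$$

*Step 3: summation.* By (2) with $v=u^0$,
$$
|\langle q-1,y+\kappa\rangle|\le\sum_{m=1}^M\sum_{r=1}^M\sum_{j\in B_m}S_j|T_j(w^r)| .
$$
For $r\le m$, use (11) and (13). These terms total at most $2M/(1-2^{-1/2})\le7M$.

For $r>m$, use (12) with $t=2\sqrt{r-m}$:
$$
|T_j(w^r)|\le4(r-m)(Pw^r)_j+e^{-(r-m)}\Gamma_j(w^r)^{1/2}.
$$
By (13), the terms containing $\Gamma_j$ total at most $2M\sum_{k\ge1}(\sqrt2/e)^k\le3M$.

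For $j\in B_m$ and $r>m$, we have $w^r_j=0$, so $(Pw^r)_j=\mu_j^{r-1}-\mu_j^r$. Summation by parts gives
$$
\sum_{r=m+1}^M(r-m)(Pw^r)_j=\sum_{r=m}^{M-1}(\mu_j^r-\mu_j^M)\le\sum_{r=0}^{M-1}\mu_j^r .
$$
The last expression does not depend on $m$, and each $\mu^r$ is a density. The remaining terms therefore total at most $4M$.

The whole sum is at most $14M\le14\log_2(2\max_kq_k)$, which proves the claim. $\square$

The last lemma shows how fast repeated substitution forgets the initial product. Its proof uses a Bregman divergence as a Lyapunov function, in the spirit of Léger's (2021) analysis of Sinkhorn's algorithm.

**Lemma 4.** *Suppose $\max_{k,l}d_{kl}\le\sigma^2$ with $\sigma>0$. For every $j$ and $t>0$, the density $q_t=e^{-tQ}Pq^j$ satisfies $H(q_t)\le18\sigma^2/t^2$.*

*Proof.* The entries of $q_0$ are $E_k[p_j/S_j]>0$. Also $|\nabla\log p_j|=|\nu_j-\sum_kp_k\nu_k|\le\sigma$. By Jensen's inequality and (F3),
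$$
H(q_0)\le E\Big[\frac{p_j}{S_j}\log\frac{p_j}{S_j}\Big]\le\frac{\sigma^2}2 .
$$
The matrix $e^{-tQ}$ is stochastic and preserves $S$. So $q_t$ is positive, and $H(q_t)$ is nonincreasing.

For a positive density $q$, define
$$
W(q)=\sup_v\{\langle q,v\rangle-E\Psi_v\}\ge0,\qquad\Psi_v=\log\sum_kp_ke^{v_k}.
$$
The objective is concave. It is maximized at the solution of $s_k(\delta+v,\nu)=q_kS_k$, which is smooth in $q$ under the normalization $v_0=0$. By Lemma 1, $\log s_k$ is concave in $\delta$. Hence (1) gives $\log q_k\le(Qv)_k$ at the maximizer. Writing $v_t$ for the maximizer at $q_t$, the envelope theorem gives
$$
\frac d{dt}W(q_t)=-\langle q_t,Qv_t\rangle\le-H(q_t). \tag{14}
$$

We now bound $W$ by $H$. Under the joint law of the taste $Z$ and the choice $k$, the variable $e^{v_k-\Psi_v}$ has mean one. By (F2),
$$
\langle q,v\rangle-E[\bar q\,\Psi_v]\le H(q).
$$
The gradient of $\Psi_v$ is a difference of two convex combinations of the $\nu_k$, so $\Psi_v$ is $\sigma$-Lipschitz. By (F2), (F3) and Jensen's inequality,
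$$
E[\bar q\,\Psi_v]-E\Psi_v\le\sigma\sqrt{2E[\bar q\log\bar q]}\le\sigma\sqrt{2H(q)} .
$$
Thus $W\le H+\sigma\sqrt{2H}$. Since $H(q_t)\le\sigma^2/2$, it follows that $W(q_t)^2\le\frac92\sigma^2H(q_t)$.

With (14), this gives $\frac d{dt}W(q_t)\le-2W(q_t)^2/(9\sigma^2)$, and so $W(q_t)\le9\sigma^2/(2t)$. Finally, integrating (14) over $[t/2,t]$ yields
$$
\frac t2H(q_t)\le W(q_{t/2})\le\frac{9\sigma^2}t .\qquad\square
$$
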